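# Learning Graph Problems at Every Scale by Self-Calibrating Iterative Homogeneous Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative graph neural networks (GNNs) are trained on small graphs in the hope that they will work for all graph sizes and all magnitudes of edge weights. Known constructions with this property use exact parameters, while learned parameters have errors that compound over the iterations. We determine which real-valued graph problems can be learned despite these errors. For an iterative homogeneous GNN with fully connected gates, three properties of a problem are equivalent. First, a random network that fits the small instances is accurate on all instances, with probability tending to one. Second, an open set of parameters is accurate on all instances. Third, the problem is effectively approximable, invariant under color refinement, and stable under small rescalings of its attributes. With random node identifiers, this covers every computable homogeneous problem on weighted graphs, including maximum flow and the traveling salesman problem. Shortest paths need no identifiers and only linearly many iterations.

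## 1 Introduction

Graphs in applications have no natural bound on their size or on the magnitude of their attributes. A classical algorithm handles all of them with one finite description. Tang et al. [1] asked whether a GNN trained on small graphs can do the same. They proposed to repeat one layer until a learned stopping criterion fires, and to make this layer positively homogeneous. Their networks generalize far beyond the training range in experiments. Their theorems, however, do not explain generalization across graph sizes.

Two obstacles stand in the way. 1) *Parameter errors compound.* Suppose a layer has learned the Bellman–Ford update in the form $z\leftarrow az+bw$. On a unit-weight path of length $k$ it returns $b(1+a+\dots+a^{k-1})$. The ratio of this value to $k$ tends to zero or infinity unless $a$ is exactly $1$. Universality theorems for recurrent GNNs [2] also prescribe exact parameters. A learner whose output has a density finds such parameters with probability zero. 2) *Real values cannot be rounded back.* A finite-state computation can restore its bits after every step. A path length ranges over an unbounded continuum, and a slightly wrong length looks as valid as the right one.

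We show that the two proposals of [1] together overcome both obstacles. Homogeneity lets a network route all its values through the same inexact parameters equally often. The errors then collapse into one common factor, and all ratios stay exact. The stopping criterion removes this factor at the end. One error cannot be removed, namely the unit in which each input attribute is measured. This turns out to be the only loss.

Our contributions are the following. **(1)** We characterize the real-valued graph problems that can be learned at every scale (Theorem 1). **(2)** For these problems, typical interpolating networks generalize to all scales, without regularization or supervision of intermediate steps (Corollary 1). **(3)** We show that an approximate form of the homogeneous prior is necessary, which separates learnable problems from representable ones. **(4)** We apply the result to all computable homogeneous problems (Corollary 2) and give a linear iteration bound for shortest paths (Theorem 2).

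## 2 Related Work

**Graph Algorithm Learning.** Nerem et al. [3] prove that a small sparsity-regularized loss forces a GNN to approximate a fixed number of Bellman–Ford steps on all graphs. Wittig et al. [4] extend this to message-passing classes with controlled Lipschitz constants. Fetrat Qharabagh et al. [5] train ensembles on local instructions, at a cost that depends on the maximum degree. In [6], an exact dynamic program is extracted from an approximately correct network. In our setting the inexact network itself runs for an unbounded number of steps, with no bound on degrees or attributes. To our knowledge, a positive-volume set of such solutions was not known even for weighted shortest paths.

**Representation Powers.** Message passing cannot separate graphs that color refinement identifies [7, 8]. Rosenbluth and Grohe [2] show that recurrent GNNs with exact rational parameters attain this limit for computable functions of discretely labeled graphs. Their proof builds on Siegelmann and Sontag [9]. We treat real attributes and open sets of parameters, and we prove a matching converse.

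**Robust Analog Computation.** Noise in the states reduces bounded analog networks to finite automata [10]. Moore [11] conjectured that universal computation in finite dimensions is never stable or generic; see also [12]. Bates [13] asks how much parameter perturbation neural simulations of Turing machines tolerate. We study fixed parameter errors, with exact arithmetic on the states.

**Borrowed Techniques.** Random interpolators are studied as a model of learning in [14, 15]. Our calibration resembles dynamic element matching in circuit design [16]. We also use dual-rail encoding [17], the register programs of [18, 19], the Stone–Weierstrass approach to GNNs [20], and the majority argument of de Leeuw et al. [21].

## 3 Backgrounds

**Graphs and graph scales.** An *input* $I=(G,x)$ is a finite undirected graph with $n\ge1$ nodes and attributes $x_v\in[0,\infty)^d$. The number $d$ of *channels* is fixed. Edge weights are represented by subdividing each edge and placing its weight on the new node. For $\mu\in(0,\infty)^d$, the *rescaled* input $\mu I$ has its $i$-th channel multiplied by $\mu_i$.

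The space of inputs is a disjoint union of orthants, one for each graph, and carries that topology. A *box* is a graph together with a product of closed rational intervals for its attributes. Let $X_j$ be the compact set of inputs with at most $j$ nodes and all attributes at most $j$.

**Color refinement.** The initial color of a node is $x_v$. Its next color consists of its current color and the multiset of its neighbors' colors. Two inputs are *equivalent* if they have the same multiset of colors after every round.

**Problems.** A *domain* is a set $D$ of inputs that is closed under equivalence and rescaling and is effectively open. The last condition means that some algorithm lists boxes contained in $D$ whose interiors cover $D$. A *problem* is any function $f:D\to(0,\infty)$. As in [1], we measure the relative error.

## 4 Method

Sections 4.1 and 4.2 define the network. Section 4.3 states the characterization, and Section 4.4 explains the mechanism.

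### 4.1 Gated homogeneous layer

The PathGNN layer of [1] merges the old state and the new message by a coordinatewise maximum $\vee$. We add gates, as in gated GNNs [22]. To keep the layer homogeneous, a gate acts by a coordinatewise minimum $\wedge$.

Let $\mathcal A$ consist of four coordinatewise aggregators: the node's own value, the sum over its neighbors, the minimum over its neighbors, and the sum over all nodes. An empty neighborhood gives $0$. For a width $N\ge d+1$, put

$$g_\bullet(h)=\mathrm{ReLU}(W_\bullet h),\qquad F(h)=\mathrm{ReLU}(V\,\mathrm{ReLU}(Uh)),$$

where $\bullet\in\{\mathrm{keep},\mathrm{read},\mathrm{next},\mathrm{stop},\mathrm{out}\}\cup\mathcal A$. All matrices are $N\times N$, and all their entries are free parameters. Starting from $h_v^0=(1,x_v,0,\dots,0)$, one iteration is

$$m_v=F\big(h_v\wedge g_{\rm read}(h_v)\big)\vee g_{\rm next}(h_v),$$

$$h_v^{\rm new}=\big(h_v\wedge g_{\rm keep}(h_v)\big)\vee\bigvee_{A\in\mathcal A}A\big(m\wedge g_A(h)\big)_v .$$

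The layer has no biases, and its wiring does not depend on the problem.

### 4.2 Iterative module

We use the stopping rule of [1], which is related to adaptive computation time [23]. With parameters $b\in\mathbb R$ and $\alpha,o\in\mathbb R^N$, iteration $k\ge1$ produces a confidence and a prediction,

$$c^k=\mathrm{sigmoid}\Big(b-\alpha^\top\bigvee_v\big(h_v^k\wedge g_{\rm stop}(h_v^k)\big)\Big),\qquad y^k=o^\top\bigvee_v\big(h_v^k\wedge g_{\rm out}(h_v^k)\big).$$

Let $R^k=\prod_{i\le k}(1-c^i)$. The network halts at the first $k^*$ with $R^{k^*}<\xi$ and returns

$$y_\theta(I)=\sum_{k=1}^{k^*}R^{k-1}c^ky^k .$$

An *architecture* is a width $N$ together with a rational threshold $\xi\in(0,1)$. The vector $\theta$ collects all parameters.

### 4.3 Learning at every scale

For $D'\subseteq D$, let $S_\delta(D')$ be the set of $\theta$ that halt with $|y_\theta(I)-f(I)|\le\delta f(I)$ on every $I\in D'$. If $D'$ is Borel, the complement of this set is a projection of a Borel set, so the set is Lebesgue measurable. Let $\pi$ be the standard Gaussian distribution on parameters.

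**Definition 1.** A problem is *learnable at every scale* if for each $\delta>0$ there is an architecture for which the following conditional probabilities are defined and satisfy

$$\lim_{j\to\infty}\pi\big(S_\delta(D)\mid S_\delta(D\cap X_j)\big)=1 .$$

Thus a random network that fits the small instances must be accurate on all instances simultaneously.

**Definition 2.** A problem $f$ is

- *invariant* if it takes equal values on equivalent inputs;
- *scale-stable* if for each $\delta>0$ there is $\varepsilon>0$ such that $|f(\mu I)-f(I)|\le\delta f(I)$ for all $I\in D$ and $\mu\in[1-\varepsilon,1+\varepsilon]^d$;
- *effectively approximable* if for each $\delta>0$ some algorithm lists boxes $B_i\subseteq D$ and rationals $q_i>0$ such that the interiors cover $D$ and $|q_i-f|\le\delta f$ on $B_i$.

Every problem that is computable in the sense of computable analysis is effectively approximable. Every effectively approximable problem is continuous.

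#### 4.3.1 Theoretical analysis

**Theorem 1** (Characterization of learnability at every scale). *For any problem $f$, the following are equivalent.*

*(a) $f$ is learnable at every scale.*

*(b) For each $\delta>0$ there is an architecture for which $S_\delta(D)$ contains an open ball.*

*(c) $f$ is invariant, scale-stable and effectively approximable.*

The ball in (b) is the same for all graph sizes, attribute magnitudes and iteration numbers. It also gives guarantees for finite training sets.

**Corollary 1** (Generalization from finitely many examples). *Fix $\delta$ and an architecture as in (b), and put $S=S_\delta(D)$. Let $I_1,I_2,\dots$ be any sequence in $D$, such as an enumeration of its rational inputs. Draw $\theta_j$ from $\pi$ conditioned on $S_\delta(\{I_1,\dots,I_j\})$.*

*(i) The probability that $\theta_j$ is $\delta$-accurate on the entire sequence tends to one.*

*(ii) The expected number of $j\ge0$ for which $\theta_j$ fails on $I_{j+1}$ is at most $\ln(1/\pi(S))<\infty$.*

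### 4.4 Self-calibration

Suppose that writing to two registers multiplies a value by unknown gains $L_1$ and $L_2$. Values written repeatedly to different registers drift apart exponentially. If each value passes through both registers, however, each acquires the factor $L_1L_2$. A homogeneous computation commutes with this factor.

We arrange the whole computation in this way. After $t$ rounds, every register holds its ideal value times the same multiple of $\Gamma^t$, where $\Gamma$ is unknown. One register has ideal value $1$ and serves as a reference. When the answer is ready, the answer and the reference shrink slowly together. The stopping criterion fires when the reference passes a fixed level, which cancels $\Gamma^t$. Until then the large reference keeps the confidences summably small, so the decaying confidence mechanism of [1] is not needed.

## 5 Solving Graph Theory Problems

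**Homogeneous problems.** Tang et al. observe that many classical graph problems are homogeneous in the weights. They also supply random node features to overcome color refinement. These two ingredients suffice in general.

**Corollary 2** (All computable homogeneous problems). *Let $f\ge0$ be a computable, isomorphism-invariant function of graphs with nonnegative edge weights, homogeneous of any fixed degree. Give the subdivided graph a channel that marks the original nodes and a channel of pairwise distinct identifiers. Then $f$ is learnable at every scale on the instances where it is positive.*

Independent uniform identifiers are distinct with probability one. Examples include the optimal traveling salesman tour length, the radius of a connected graph, and the number of connected components. Maximum flow is covered by adding channels that mark the terminals.

**Shortest paths.** Theorem 1 has no time bound, since it includes problems of arbitrarily high complexity. For the main benchmark of [1] we obtain one.

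**Theorem 2** (Shortest paths in linearly many iterations). *For each $\delta>0$ there are an architecture and an open ball of parameters with the following property. Take any connected graph with nonnegative real edge weights $w$, with a source and a target marked by $0/1$ channels. Every network in the ball returns their distance with relative error at most $\delta$. It halts within $O(n+\log(2+\|w\|_1))$ iterations, where $n$ counts nodes and edges.*

**A problem that is representable but not learnable.** Let $d=1$ and $f(I)=\exp(\sum_vx_v)$. For every $\delta$, some parameter vector is $\delta$-accurate on all inputs (Appendix B.6). For $\delta<1$, the set of such vectors has measure zero in every architecture, because $f$ violates inequality (5) of Appendix B.7.

## 6 Conclusion

For the gated iterative homogeneous GNN, scale stability is exactly what separates learnable problems from effectively representable ones.

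The result has limits. It assumes exact arithmetic on states and concerns random interpolators, not gradient descent. The balls we construct are very small, and we give no rate for the limit in Definition 1. The proof uses the gates, so it does not apply directly to the ungated PathGNN layer.

# Appendices

## A Organization of the Appendices

The proofs address four questions. **(1)** How can inexact parameters carry out exact arithmetic? See B.1 and B.2. **(2)** How is the answer returned at the right scale? See B.3. **(3)** Why are the conditions of Theorem 1 sufficient? See B.4–B.6. **(4)** Why are they necessary? See B.7. The corollaries and Theorem 2 are proved in B.8 and B.9.

## B Theoretical analysis

### B.1 The layer executes instructions with unknown gains

Fix $p$ *data coordinates*. They include the $d+1$ input coordinates and one further distinguished coordinate $\nu$.

An *instruction* specifies a set of kept data coordinates and, optionally, a read set $\mathcal R$, a target $i$ and an aggregator $A$. Given gains $L_i>0$, it acts on nonnegative values $z$ at all nodes. It computes

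$$u=L_i\,A\Big(\big(\textstyle\sum_{j\in\mathcal R\setminus\{\nu\}}z_j-\mathbf 1[\nu\in\mathcal R]\,z_\nu\big)_+\Big),\tag{1}$$

sets the coordinates that are not kept to zero, and then sets $z_i\leftarrow z_i\vee u$.

**Lemma 1.** *Fix a list of $P\ge2$ instructions, a number $\ell>0$, and $N\ge p+P$. There are matrices $U,V,W_\bullet$ without zero entries such that the following holds whenever each entry is changed by at most $10\%$. Put $z_j=|U_{1j}|h_j$ and $L_i=|U_{1i}|V_{i1}$.*

*(i) The first iteration leaves $z$ unchanged. The later iterations execute the list cyclically with gains $L_i$.*

*(ii) Outside the data coordinates, $h_v^k$ has exactly one nonzero entry for $k\ge1$. It lies in a clock coordinate numbered $k\bmod P$ and is at least $2^k$.*

*(iii) For each clock coordinate, we may prescribe which coordinates the stop and out gates pass unchanged. They set all others to zero.*

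*Before the perturbation, $|U_{1j}|=1$, $L_\nu=1$, and $L_i=\ell$ for the other data coordinates.*

*Proof.* The first row of $U$ is $-1$ at $\nu$ and $1$ elsewhere. The first column of $V$ is $1$ at $\nu$ and $\ell$ at the other data coordinates. All remaining entries of $U$ and $V$ are $-1$. The perturbation preserves signs. On nonnegative vectors, therefore, only the first hidden neuron of $F$ can be active, and the output of $F$ is supported on the data coordinates.

Put $C=2\max(1,\ell)$ and $H=8pC$. The entries of $W_{\rm next}$ are $\pm H$, and those of the other gate matrices are $\pm4H$. Call a positive entry *open*. The column of clock coordinate $j$ encodes instruction $j$:

- The keep and read gates are open on its kept set and its read set.
- The next gate and all aggregator gates are open on clock coordinate $j+1\bmod P$.
- The gate of its aggregator is also open on its target.
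- The stop and out gates are open as prescribed.

The other entries of that column are negative. Every non-clock column encodes in the same way a start instruction, which keeps all data and activates clock coordinate $1$.

We show by induction that for $k\ge1$ the clock value $s_v$ is at least four times the $\ell_1$ norm of the data part of $h_v^k$. For $k=0$, put $s_v=\|h_v^0\|_1\ge1$.

Consider a gate whose unperturbed entries have magnitude $\omega$. For $k\ge1$, the clock contributes between $0.9\omega s_v$ and $1.1\omega s_v$ in absolute value to each preactivation. The data contribute at most $1.1\omega s_v/4$. Hence the gate lies in $[\omega s_v/2,2\omega s_v]$ on open coordinates and is exactly zero elsewhere. The same holds for $k=0$, when all active columns have the same signs.

The entries of $h_v$ are at most $s_v$, those of the output of $F$ are at most $Cs_v$, and those of $g_{\rm next}$ are at most $2Hs_v$. Every other open gate is at least $2Hs_v$, so it passes its argument unchanged. This gives (1) and (iii).

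All aggregators are monotone and homogeneous. So the new clock value satisfies $s_v^{\rm new}\ge\frac H2\max_AA(s)_v\ge2s_v$. Each new data entry is at most $C\max_AA(s)_v\le s_v^{\rm new}/(4p)$. This completes the induction. ∎

### B.2 Self-calibration

A *program* acts on finitely many nonnegative registers at every node. It is a finite sequence of assignments whose right-hand sides have the forms

$$qz_i\ \ (q\in\mathbb Q_{\ge0}),\qquad z_i+z_j,\qquad z_i\vee z_j,\qquad A(z_i),\qquad z_i\ominus z_j:=(z_i-\kappa z_j)_+ .$$

Here $\kappa\in[0.9,1.1]$ is one fixed but unknown constant. A program defines a positively homogeneous map $\Phi_\kappa$. One application of this map is a *round*.

**Lemma 2.** *For every program there are an instruction list and integers $Q,J\ge1$ with the following property. For arbitrary positive gains with $L_\nu=\kappa$, the list maps the contents $z$ of designated data coordinates to $\Gamma\,\Phi_\kappa(z)$, where*

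$$\Gamma=Q\Lambda^J,\qquad\Lambda=\prod_{i\ne\nu}L_i^2 .$$

*Proof.* We first remove the coefficients. Integer multiples are obtained by copying and adding, using scratch registers. To perform $z_k\leftarrow(q_1/q_2)z_i$, save $q_1z_i$ in a scratch register, multiply all program registers by $q_2$, and copy the saved value to $z_k$. This gives $q_2$ times the intended state, and the factor commutes with all later assignments.

Thus $Q\Phi_\kappa$, for some integer $Q$, is computed by $J$ steps on $r\ge2$ registers. Each step is a simultaneous assignment $z_k\leftarrow f_k(z)$. Each $f_k$ is zero, a copy, a sum of two distinct registers, a maximum, a $\ominus$, or an aggregation. It suffices to perform one such step up to the factor $\Lambda$.

Use the data coordinates $\mathsf a_1,\dots,\mathsf a_r,\mathsf b_1,\dots,\mathsf b_r,\nu$, with $z$ stored in the $\mathsf a$'s. Unless stated otherwise, an instruction keeps everything except its target. Make four passes.

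1. For each $k$, write $f_k(z)$ to $\mathsf b_k$. For a maximum, write both arguments and keep the target during the second write. For $z_i\ominus z_j$, write $z_j$ to $\nu$ and then read $\{\mathsf a_i,\nu\}$. In every case the value acquires the factor $L_{\mathsf b_k}$.
2. For each $k$, move the content of $\mathsf b_k$ through every $\mathsf a_j$ with $j\ne k$ and back to $\mathsf b_k$. At each $\mathsf a_j$, also rewrite it once in place. The factor is $L_{\mathsf b_k}\prod_{j\ne k}L_{\mathsf a_j}^2$.
3. Copy each $\mathsf b_k$ to $\mathsf a_k$. The factor is $L_{\mathsf a_k}$.
4. Repeat pass 2 with the two banks exchanged. The factor is $L_{\mathsf a_k}\prod_{j\ne k}L_{\mathsf b_j}^2$.

The product of the four factors is $\Lambda$, for every $k$ and every node. ∎

### B.3 The stopping criterion removes the common factor

We iterate programs starting from $(1,x_v)$ in $d+1$ input registers and zero elsewhere. A program can give its other registers *initial values* computed from the input. At the end of each round, it adds these values to those registers and clears the input registers. Since programs map zero to zero, this acts only in round 1.

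Let $0\le y_-\le y_+\le2y_-$. A program *reports* $[y_-,y_+]$ on an input if it has registers $E,Y,Z$ such that:

- $E=1$ after every round;
- $Z$ is always equal at all nodes, and is positive after some round;
- from the first such round $t_0$ on, $Y\in[y_-,y_+]$ at every node.

**Proposition 1.** *Fix a program, a rational $\eta\in(0,1/100]$ and $\varepsilon\in(0,1/10]$. There are an architecture and an open ball of parameters as follows. Each $\theta$ in the ball determines $\kappa\in[0.9,1.1]$ and $\mu\in[1-\varepsilon,1+\varepsilon]^d$, with $\mu=\mathbf 1$ at the center. Whenever the program with this $\kappa$ reports $[y_-,y_+]$ on $\mu I$, the network halts on $I$ and*

$$(1-13\eta)\,y_-\le y_\theta(I)\le(1+13\eta)\,y_+ .$$

*If $Z\ge1$ after round $t$, it halts within $O(t+\log(2n(1+y_+)))$ iterations.*

*Proof.* **Saving the answer.** Put $\lambda=1-3\eta$. Append the following assignments to round $t$, using new registers that start at zero:

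$$\gamma_t=\tau_{t-1}\ominus4M_{t-1},\qquad\tau_t=2\tau_{t-1}+Z_t,\qquad M_t=\sum_v(Y_{t,v}+E),$$

$$\bar Y_t=\lambda\bar Y_{t-1}\vee\Big(\big(Y_t\ominus2(M_t\ominus\tau_t)\big)\ominus\gamma_t\Big),\qquad\bar E_t=\lambda\bar E_{t-1}\vee(E\ominus\gamma_t).$$

Before $t_0$ we have $\tau_t=0$, and hence $\bar Y_t=0$. So $\bar Y_t\le y_+$ for all $t$. From $t_0$ on, $\tau_t$ is positive and at least doubles in each round, while $M_t\in[\bar M/2,\bar M]$ for $\bar M=n(1+y_+)$.

Let $t_1\ge t_0$ be the first round with $\tau_{t_1}>4\kappa M_{t_1}$. For $1\le t\le t_1$ we have $\gamma_t=0$ and $\bar E_t=1$. Also $M_{t_1}\ominus\tau_{t_1}=0$, so $\bar Y_{t_1}\ge y_-$.

For $t\ge t_1+3$ we have $\tau_{t-1}\ge4\tau_{t_1}>8\kappa\bar M$. Hence $\kappa\gamma_t\ge4\kappa^2\bar M\ge\bar M$, and both $\bar Y$ and $\bar E$ are simply multiplied by $\lambda$. For $1\le t\le t_1+2$ we have $\bar E_t\in[\lambda^2,1]$. It follows that

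$$\bar Y_t/\bar E_t\le\lambda^{-2}y_+\quad(t\ge1),\qquad\bar Y_t/\bar E_t\ge\lambda^2y_-\quad(t\ge t_1+2).\tag{2}$$

**Choosing the parameters.** Apply Lemma 2 to the extended program, with the input registers placed in the input coordinates. Append one idle instruction, and let $P$ be the length of the list. Apply Lemma 1, choosing $\ell$ so that the unperturbed $\Gamma$ equals $1+3\eta/2$.

On the clock coordinate of the idle instruction, let the stop gate pass only $\bar E$ and the out gate pass only $\bar Y$. On every other clock coordinate, let the stop gate pass only that coordinate and the out gate pass nothing.

Center the remaining parameters at $b=\beta$, $\alpha=4\beta\mathbf 1$ and $o=4\cdot\mathbf 1$, and set $\xi=\eta$. By dominated convergence we can choose $\beta\ge4$ such that $e^{-\beta\eta/2}<\eta$ and

$$\sum_{k\ge1}e^{-\beta2^k}+2\sum_{i\ge1}(1+\eta)^ie^{-\beta((1+\eta)^i-1)/4}\le\eta.\tag{3}$$

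Write $u_j=|U_{1j}|$, number the input coordinates $0,\dots,d$, and put $\mu_i=u_i/u_0$ and $\kappa=L_\nu$. Take the ball so small that Lemma 1 applies, $\kappa$ and $\mu$ lie in the stated ranges, and $\Gamma\in[1+\eta,1+2\eta]$. Require also that $u_j$, $b/\beta$, $\alpha_j/(4\beta u_j)$ and $o_j/(4u_j)$ lie within $\eta/4$ of $1$. None of these conditions involves the input.

**Halting.** By homogeneity, the values $z$ at iteration $tP$ are $u_0\Gamma^t$ times the registers after $t$ rounds on $\mu I$. Put $r_t=4u_0\Gamma^t\bar E_t$. For constants $\zeta_1,\zeta_2,\zeta_3$ within $\eta/4$ of $1$,

$$c^{tP}=\mathrm{sigmoid}\big(\beta(\zeta_1-\zeta_2r_t)\big),\qquad y^{tP}=\zeta_3\,r_t\max_v\bar Y_{t,v}/\bar E_t.\tag{4}$$

At every other iteration $k$, we have $y^k=0$ and $c^k\le e^{-\beta2^k}$.

For $t\le t_1+2$ we have $r_t\ge2(1+\eta)^t$. Afterwards $r_t$ is multiplied in each round by $\Gamma\lambda\in[1-3\eta,1-\eta]$. Call iteration $tP$ *late* if $r_t<1+\eta$, and call all other iterations *early*.

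If $r_t\ge1+\eta$, then (4) gives $c^{tP}\le e^{-\beta(r_t-1)/4}$. Split these values $r_t$ into those with $t\le t_1+2$ and the rest, and read the second group backwards. In each group the $i$-th value is at least $(1+\eta)^i$. The function $re^{-\beta(r-1)/4}$ decreases for $r\ge1$. So (3) yields

$$\sum_{P\nmid k}c^k+\sum_{t:\,r_t\ge1+\eta}r_tc^{tP}\le\eta .$$

At the first $t$ with $r_t\le1-\eta$, we have $1-c^{tP}\le e^{-\beta\eta/2}<\xi$. The network has therefore halted by then. Every late iteration that it executes has $t>t_1+2$ and $r_t\in[1-4\eta,1+\eta]$. These iterations carry total weight at least $1-\xi-\eta=1-2\eta$. By (2) and (4),

$$(1-2\eta)(1-4\eta)(1-\tfrac\eta4)\lambda^2y_-\le y_\theta(I)\le(1+2\eta)(1+\tfrac\eta4)\lambda^{-2}y_+ ,$$

which implies the stated bounds.

Finally, $r_{t_1+2}\le5(1+2\eta)^{t_1+2}$, so the network halts within $O(t_1)$ rounds. If $Z_t\ge1$, the doubling of $\tau$ gives $t_1\le t+\log_2\bar M+4$. ∎

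### B.4 Following a computable schedule

**Lemma 3.** *Let finitely many programs $\Psi_i$ act on common data registers, and let $i_1,i_2,\dots$ be a computable sequence of indices. There is one program that does the following for every $\kappa\in[0.9,1.1]$ and every input. It loads the input into the data registers in round 1. It then applies $\Psi_{i_1},\Psi_{i_2},\dots$ in order, separated by finitely many idle rounds.*

*Proof.* Machines with finitely many states and counters, using increments, decrements and zero tests, simulate Turing machines [24]. So there is such a machine whose states are labeled by indices or by "idle", and whose run from zero counters visits the indices $i_1,i_2,\dots$ in order.

We simulate one machine step per round in control registers that are equal at all nodes. One of them holds a unit $\rho>0$. Bits are stored as $0$ or $\rho$, and the state is stored in bits. A counter with value $a$ is stored as $2^{-a}\rho$. The following operations are exact for every admissible $\kappa$.

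- The NOR of bits $s,s'$ is $\rho\ominus2(s+s')$. This gives every Boolean function.
- For a counter register $z$, the value $\rho\ominus10(z\ominus\frac34\rho)$ is $0$ if $z=\rho$, and is $\rho$ if $z\le\rho/2$. This is the zero test.
- For any $z\le2\rho$ and any bit $s$, the value $z\ominus3\,\mathrm{NOR}(s,s)$ is $z$ if $s=\rho$, and is $0$ otherwise.

By summing terms of the last kind, we select among candidate values. For a counter the candidates are $z/2$, $z$ and $2z$. For the data they are the results of the $\Psi_i$ and the unchanged data.

It remains to keep $\rho$ above all data candidates. There is an integer $a_0$ such that each $\Psi_i$ multiplies the largest entry, over all nodes and registers, by at most $(2n)^{a_0}$. Initialize $\rho=\sum_v(1+\|x_v\|_1)$. At the start of each round, multiply all control registers by $(2n)^{a_0}$, using doublings and global sums. ∎

### B.5 Approximation with four work registers

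A *routine* acts on signed registers at every node. It has read-only registers holding $1,x_{v,1},\dots,x_{v,d}$, and work registers that start at zero. Each of its finitely many steps modifies one work register in one of these ways:

- clear it, halve it, or apply ReLU;
- add or subtract another register;
- replace it by its neighbor sum or its global sum.

The output is the content of a designated work register.

**Lemma 4.** *Let $X$ be a compact set of inputs. Let $\phi:X\to\mathbb R$ be continuous and equal on equivalent inputs. Then routines with four work registers approximate $\phi$ arbitrarily well, uniformly over $X$ and over the nodes.*

*Proof.* A *graph polynomial* is a function of an input and a node, built from real constants and attributes by sums, products, neighbor sums and global sums. Those that do not depend on the node form a unital algebra of continuous functions on $X$.

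This algebra separates inequivalent inputs. Indeed, fix two inputs. On them, the indicator of each initial color is a polynomial in the attributes, by interpolation. The next color is determined by the current indicators and their neighbor sums, so interpolation applies again. Global sums of indicators then count the nodes of each color.

By the Stone–Weierstrass theorem, the closure of a unital algebra on a compact space contains every continuous function that agrees on all pairs of points the algebra fails to separate. So it contains $\phi$. After perturbing constants, it suffices to approximate a graph polynomial built from $1$ and the attributes using $\pm$, products, halving and the two aggregations.

We follow [18, 19]. For any such polynomial $g$ and any of three registers $z_1,z_2,z_3$, we add $\pm g$ to that register and restore the other two, whatever their contents. We use induction on $g$ and describe $z_1\mathrel{+}=g$. The other cases follow by permuting registers or reversing the signs of the updates to $z_1$.

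Attributes, the constant $1$, sums and differences are immediate. If $g=T(g')$, where $T$ is halving or one of the two sum aggregations, use

$$z_1\mathrel{-}=T(z_2);\quad z_2\mathrel{+}=g';\quad z_1\mathrel{+}=T(z_2);\quad z_2\mathrel{-}=g'.$$

If $g=g'g''$, use

$$z_1\mathrel{+}=z_2z_3;\quad z_2\mathrel{+}=g';\quad z_1\mathrel{-}=z_2z_3;\quad z_3\mathrel{+}=g'';$$

$$z_1\mathrel{+}=z_2z_3;\quad z_2\mathrel{-}=g';\quad z_1\mathrel{-}=z_2z_3;\quad z_3\mathrel{-}=g''.$$

The linear updates are routines that use the fourth register as scratch. For the products, write $4z_2z_3=(z_2+z_3)^2-(z_2-z_3)^2$. On a bounded interval, the square is a uniform limit of linear combinations of shifted ReLUs with dyadic shifts and coefficients. Their terms can be formed one at a time in the fourth register and added to $z_1$.

We have thus written $g$ as a finite composition of continuous maps, each of which is approximated by routines uniformly on bounded sets. Only finitely many graphs occur in $X$, so the composition is approximated uniformly. ∎

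### B.6 Proof of Theorem 1: (c) implies (b), and (b) implies (a)

Assume (c). Fix a rational $0<\eta\le\min(\delta/20,1/100)$. Let $(B_i,q_i)$ be a list that approximates $f$ to relative error $\eta$.

**A computable sequence of routines.** For $j=1,2,\dots$ we find routines $\psi_j,\phi_j$ with four work registers and an integer $k_j\ge1$. Define

$$K_j=X_j\cap\bigcup_{i\le j}B_i,\qquad C_j=\bigcup_{i\le j}\{I\in X_i:\psi_i(I)\ge0\text{ at some node}\}.$$

We require the following.

1. $\psi_j\ge1$ at every node of every input in $K_j$.
2. $C_j\subseteq B_1\cup\dots\cup B_{k_j}$.
3. For each $i\le k_j$, we have $|\phi_j-q_i|\le2\eta q_i$ at every node of every input in $C_j\cap B_i$.

Such choices exist. The compact sets $K_j$ and $X_j\setminus D$ are disjoint, and no point of one is equivalent to a point of the other. By Lemma 4, choose $\psi_j$ within $1$ of the function that is $2$ on the first set and $-2$ on the second. Then condition 1 holds, and $C_j$ is a compact subset of $D$. This gives condition 2 for some $k_j$. On $B_i$ we have $|f-q_i|\le\frac32\eta q_i$, so Lemma 4 applied to $f$ on $C_j$ gives condition 3.

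For given routines and $k_j$, the three conditions are first-order statements about the ordered field of reals with rational coefficients. Such statements are decidable [25]. Exhaustive search therefore produces a computable sequence $(\psi_j,\phi_j,k_j)$.

**Executing the routines.** Store each signed value as a difference $z^+-z^-$ of nonnegative registers. Clearing, halving, addition and both sum aggregations act on the two rails separately. Subtraction is addition with the rails exchanged. ReLU is the map $(z^+,z^-)\mapsto(z^+\vee z^-,z^-)$. Each routine step is therefore performed exactly by a program.

If $z^+\ge z^-$, the *draining* step

$$(z^+,z^-)\mapsto(z^+\ominus\tfrac12z^-,\ z^-\ominus\tfrac12z^-)$$

preserves the difference and multiplies $z^-$ by at most $0.55$.

Stage $j$ clears all work registers. Using two extra work registers for the results, it computes $\phi=(\phi_j)_+$ and

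$$\chi=\Big(\min\big\{\psi_j,\ j-n-\textstyle\sum_v\|x_v\|_1\big\}\Big)_+ .$$

If this takes $a$ steps, all rails are at most $j(2j)^a$ on $X_j$. The stage then drains both results a computable number of times, until on $X_j$ their negative rails are at most $\min(1/2,\ \eta\min_{i\le k_j}q_i)$. Finally, in a single step, it sets

$$Y\leftarrow\phi^+,\qquad Z\leftarrow\sum_v(\chi_v^+\ominus2\chi_v^-).$$

All stages together form a computable sequence over a finite set of programs. Lemma 3 turns them into one program. Its register $E$ is the read-only constant $1$.

**Correctness.** Let $I\in D$, and suppose stage $j$ sets $Z>0$. Where $\chi=0$, its rails agree and $\chi^+\ominus2\chi^-=0$. So $\chi>0$ at some node. This forces $I\in X_j$, and then $I\in C_j$.

The sets $C_j$ increase. By conditions 2 and 3, this stage and every later one set $Y$ within $3\eta q_i$ of some $q_i$ with $I\in B_i$. Hence $|Y-f(I)|\le5\eta f(I)$ from then on.

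For large $j$ we have $I\in K_j$ and $\chi\ge1$. Then $\chi^+\ominus2\chi^-\ge1-1.2/2>0$, so $Z$ does become positive. The program therefore reports $[(1-5\eta)f(I),(1+5\eta)f(I)]$ for every $I\in D$ and every admissible $\kappa$.

By scale stability, choose $\varepsilon\le1/10$ such that rescaling within $\varepsilon$ changes $f$ by relative error at most $\eta$. Apply Proposition 1, noting that $\mu I\in D$. Throughout the resulting ball and for all $I\in D$,

$$(1-13\eta)(1-5\eta)(1-\eta)\le\frac{y_\theta(I)}{f(I)}\le(1+13\eta)(1+5\eta)(1+\eta).$$

Both bounds are within $20\eta\le\delta$ of $1$, which proves (b). The center of the ball has $\mu=\mathbf 1$, so it is accurate even without scale stability.

Now assume (b). The sets $S_\delta(D\cap X_j)$ decrease to $S_\delta(D)$, which has positive Gaussian measure. Continuity of measure gives (a). ∎

### B.7 Proof of Theorem 1: (a) implies (c)

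By (a), for each rational $\delta\in(0,1/8]$ there is an architecture in which $S=S_\delta(D)$ has positive Lebesgue measure.

**Invariance.** Fix $\theta$ and two equivalent inputs. By induction on $k$, the state $h_v^k$ is, on both inputs, the same function of the color of $v$ after $k$ rounds. Hence the outputs agree. Taking $\theta\in S$ and letting $\delta\to0$ shows that the values of $f$ agree.

**Scale stability.** Let $\Delta=\mathrm{diag}(1,\mu_1,\dots,\mu_d,1,\dots,1)$. Define $\theta^\mu$ by keeping $b$ and substituting

$$W_\bullet\mapsto\Delta W_\bullet\Delta^{-1},\quad U\mapsto U\Delta^{-1},\quad V\mapsto\Delta V,\quad\alpha\mapsto\Delta^{-1}\alpha,\quad o\mapsto\Delta^{-1}o .$$

The matrix $\Delta$ commutes with ReLU, $\wedge$, $\vee$ and the aggregators. So the states of $\theta^\mu$ on $\mu I$ are $\Delta$ times those of $\theta$ on $I$, and $y_{\theta^\mu}(\mu I)=y_\theta(I)$.

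We now use Steinhaus's overlap argument. Choose a compact $K\subseteq S$ of positive volume and an open $O\supseteq K$ with $\mathrm{vol}\,O<\frac32\mathrm{vol}\,K$. The linear map $\theta\mapsto\theta^\mu$ tends to the identity as $\mu\to\mathbf 1$. For $\mu$ near $\mathbf 1$, the image of $K$ lies in $O$ and has volume above $\frac34\mathrm{vol}\,K$, so it meets $K$. Thus some $\theta$ and its image $\theta^\mu$ both lie in $S$. Consequently, for all $\mu$ near $\mathbf 1$,

$$\frac{1-\delta}{1+\delta}\le\frac{f(\mu I)}{f(I)}\le\frac{1+\delta}{1-\delta}\qquad\text{for every }I\in D.\tag{5}$$

This argument applies whenever $\delta<1$ and $S_\delta(D)$ has positive measure. Letting $\delta\to0$ proves scale stability.

**Effective approximability.** By the Lebesgue density theorem, $S$ fills more than half of some rational parameter cube $\Omega$. Our algorithm has $\Omega$ built in.

Let $B$ be an input box and $q>0$ a rational. Say that a closed rational box $\Theta\subseteq\Omega$ *votes for* $(B,q)$ if, for some $k$, the inequalities

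$$R^{k-1}>\xi>R^k,\qquad(1-2\delta)q<\sum_{i\le k}R^{i-1}c^iy^i<(1+2\delta)q$$

hold throughout $\Theta\times B$. These are strict inequalities between computable continuous functions on a compact rational box, so votes can be enumerated. List $(B,q)$ when $B$ lies in one of the enumerated boxes of $D$, and finitely many of its voters cover more than half of $\Omega$.

The list is sound. The voters of a listed pair contain some $\theta\in S$. On $B$, the output of this $\theta$ is within $\delta f$ of $f$ and within $2\delta q$ of $q$. Hence $|q-f|\le4\delta f$ on $B$.

The list also covers $D$. Fix $I\in D$, and choose a rational $q$ with

$$[(1-\delta)f(I),(1+\delta)f(I)]\subset((1-2\delta)q,(1+2\delta)q).$$

The states do not depend on $b$, so each $R^k$ with $k\ge1$ is strictly decreasing in $b$. By Fubini's theorem, almost every $\theta$ satisfies $R^k\ne\xi$ on $I$ for all $k$. For almost every $\theta\in S$, the strict inequalities above therefore hold on a neighborhood of $(\theta,I)$.

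Choose a compact set of such $\theta$ in the interior of $\Omega$ that fills more than half of $\Omega$. By compactness, it is covered by finitely many boxes $\Theta$ that all vote for $(B,q)$, where $B$ is any sufficiently small box with $I$ in its interior. Such a pair is listed. ∎

### B.8 Proofs of the corollaries

*Corollary 1.* Put $p_j=\pi(S_\delta(\{I_1,\dots,I_j\}))$, so that $p_0=1$. These numbers decrease to $p_\infty\ge\pi(S)>0$. The probability in (i) is $p_\infty/p_j$, which tends to $1$. The probability that $\theta_j$ fails on $I_{j+1}$ is $1-p_{j+1}/p_j\le\ln(p_j/p_{j+1})$. Summing over $j$ gives (ii). ∎

*Corollary 2.* Regard a node as marked if its mark exceeds half of the largest mark. Let $D$ consist of the inputs in which the identifiers are distinct, no mark equals half of the largest mark, and the marks describe a subdivided graph on which $f>0$. Edge weights are read at the unmarked nodes. Terminal marks, if present, are decoded in the same way.

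This set is effectively open and closed under rescaling. An input with distinct identifiers is equivalent only to isomorphic inputs, since one round of refinement reveals every edge. So $D$ is a domain and $f$ is invariant. Computability gives effective approximability. Rescaling marks or identifiers does not change $f$, and rescaling weights multiplies $f$ by a fixed power of the factor. Hence $f$ is scale-stable, and Theorem 1 applies. ∎

### B.9 Proof of Theorem 2: shortest paths

Work on the subdivided graph, whose original nodes have weight zero. Consider a rescaled input with $\mu\in[0.9,1.1]^3$. Let $w$ denote its weights and $T=\sum_vw_v$. Let $\sigma$ and $\sigma'$ be its source and target marks, whose nonzero values are at least $0.9$.

A program can maintain $E=1$, $w$, and the quantities

$$2^t,\quad t2^t,\quad tT,\quad16^t,\quad16^t\sigma,\quad16^t\sigma'$$

after round $t$, by linear recurrences with nonnegative coefficients. It obtains $n2^t$ by a global sum. Initialize $z_{1,v}=T$ and $Y_1=Z_1=0$. For $t\ge2$, set

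$$z_{t,v}=\Big(w_v+\min_{u\sim v}z_{t-1,u}\Big)\ominus16^t\sigma_v,$$

$$Y_t=\sum_v\Big(z_{t,v}\ominus(16^t\ominus2\cdot16^t\sigma_v')\Big),\qquad Z_t=t2^t\ominus5(n2^t+tT).$$

By induction, $z_{t,v}$ is at least the distance from the source to $v$, and the left argument of $\ominus$ in its update is at most $tT$.

If $t\ge22n$ and $2^t\ge22T$, then $Z_t\ge t2^t/2\ge1$. Let $t_0$ be the first round with $Z_{t_0}>0$. Then $t_0>4n$ and $2^{t_0}>T$. For every $t\ge t_0/2$ it follows that

$$tT\le t4^t\le16^t/4 .$$

So $z_t$ vanishes at the source in all these rounds, while every other node performs the exact Bellman–Ford update. At least $n$ such rounds have passed by round $t_0$. Hence $z_t$ equals the distance from the source for all $t\ge t_0$.

The quantity $16^t\ominus2\cdot16^t\sigma'_v$ is zero at the target and $16^t$ elsewhere. For $t\ge t_0$, therefore, $Y_t$ is exactly the distance from source to target in the rescaled input. The program reports this single value.

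Apply Proposition 1 with a rational $\varepsilon=\eta\le\min(\delta/20,1/100)$. Rescaling changes the distance by a factor in $[1-\eta,1+\eta]$, so the total relative error is at most $\delta$. Since $Z_t\ge1$ for some $t=O(n+\log(2+T))$, the iteration bound follows. ∎
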